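# Nonconvex quasivariational inclusion problems: existence of solutions when the violating sets have holes

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the existence theorem of Hai, Khanh and Quan for quasivariational inclusion problems in Hausdorff topological vector spaces to nonconvex domains, constraint sets and sets of violating points. The fibre conditions are imposed on polytopes instead of points, and the coercivity condition uses compact acyclic sets. The feasible violating sets need not be acyclic or even connected: homology in degree $q$ may occur on any set of states of dimension at most $q$. In infinite dimensions their Leray numbers have to be controlled, but no uniform bound is needed. A finite majorant that is lower semicontinuous or of the first Baire class is enough. Examples show that dimension $q$ cannot be replaced by $q+1$, nor the first Baire class by the second, nor polytopes by points.

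**Keywords** Quasivariational inclusion problems · Fixed points · Nonconvex values · Relative dimension · Leray numbers · Nash equilibria

**Mathematics Subject Classification** 49J40 · 47H10 · 55M20 · 55N30 · 91A10

## 1 Introduction

Quasivariational inclusion problems give a common form to variational inequalities, equilibrium problems and games with state-dependent constraints. Hai, Khanh and Quan [7, Theorem 2.1] proved their solvability in arbitrary Hausdorff topological vector spaces, using Park's version [17] of the Fan–Browder theorem [3,5]. Convexity enters their result through the domain, the constraints, the sets of points violating the inclusion, and the compact sets in the coercivity condition.

Assumptions of this kind have been relaxed in several ways. Luc [12] placed such problems in the setting of variational relations, and criteria based on finite subproblems were given in [13]. He and Yannelis [8] replaced open fibres by local multivalued selections in locally convex spaces. Horvath [9] replaced convex hulls by contractible hulls fixed in advance. Closest to the present work are McClendon's fixed-point and minimax theorems with contractible or acyclic sets [14,15], and the homological selection theorems of Banakh and Cauty [1] and Valov [20]. These results impose their connectivity conditions at every point. Uspenskij's theorem [19] shows that contractibility of the values is not enough for selections over general infinite-dimensional domains.

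We remove all four convexity assumptions of [7] without putting acyclicity of the values in their place. The values may have holes in every degree, provided the states at which they occur form sets of small enough dimension. The topological complexity of the values may also be unbounded. Two ideas are borrowed. Exceptional sets of restricted dimension come from Sklyarenko's form of the Vietoris–Begle theorem [18] and its use for upper semicontinuous compact-valued maps, see [6]. Our measure of complexity is modelled on the Leray number of combinatorial geometry, see [11].

The rest of this section contains the problem, the definitions and our fixed-point tool. In Sect. 2 we prove the main result and examine its sharpness. Section 3 treats equilibrium problems, minimax inequalities and games.

Throughout, $X$ is a real Hausdorff topological vector space and $A\subseteq X$ is a nonempty set. Let $S_1,S_2:A\to2^A$, let $T$ be a multifunction on $A\times A$, and let $F(t,y,x)$ and $G(t,x)$ be subsets of a given set. Let $r(U,V)$ stand for either $U\cap V\ne\emptyset$ or $U\subseteq V$, and let $\alpha$ be one of the quantifiers $\forall,\exists$. The problem is

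$(\mathrm{IP}_{r\alpha})$ Find $\bar x\in S_1(\bar x)$ such that, for all $y\in S_2(\bar x)$,
$$\alpha\, t\in T(\bar x,y):\quad r\big(F(t,y,\bar x),G(t,\bar x)\big).$$

Put $E=\{x\in A\mid x\in S_1(x)\}$. The *violating set* at the state $x$ is
$$P_F(x)=\{y\in A\mid \text{“}\alpha\, t\in T(x,y):\ r(F(t,y,x),G(t,x))\text{” is false}\}.$$
Thus $\bar x$ is a solution exactly when $\bar x\in E$ and $S_2(\bar x)\cap P_F(\bar x)=\emptyset$. For another multifunction $H$ of the same type as $F$, we define $P_H$ likewise. Two particular cases will be used.

(a) Take $\alpha=\forall$, $T(x,y)=T(x)$, $F(j,y,x)=\{f_j(x,y)\}$ and $G\equiv\mathbb R_+$. This gives the strong quasiequilibrium problem

(QEP) Find $\bar x\in S_1(\bar x)$ with $f_j(\bar x,y)\ge0$ for all $y\in S_2(\bar x)$ and $j\in T(\bar x)$.

(b) Given $P:A\to2^A$, use in (a) a single function, equal to $-1$ if $y\in P(x)$ and to $0$ otherwise, and let $S_1=S_2\equiv A$. This gives the maximal element problem

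(ME) Find $\bar x\in A$ with $P(\bar x)=\emptyset$.

We now fix the terminology. A *polytope* is the convex hull of a nonempty finite set. A *polyhedron* is a finite, possibly empty, union of polytopes. All homology and cohomology is taken over one fixed field $\Bbbk$. A compact space is *acyclic* if it has the Čech cohomology of a point. For $B\subseteq X$ and $q\ge-1$ we put
$$\widetilde H_q(B)=\varinjlim\{\widetilde H_q(N)\mid N\subseteq B\text{ a polyhedron}\}.$$
Here $\widetilde H_{-1}(B)\neq0$ exactly when $B=\emptyset$. All these groups vanish for a nonempty star-shaped set. For relatively open subsets of finite-dimensional convex sets they are the reduced singular homology groups.

The *Leray number* $\lambda(B)$ is the least integer $m\ge0$ such that $\widetilde H_q(B\cap V)=0$ for all $q\ge m$ and all finite-dimensional linear subspaces $V$ of $X$. It is $\infty$ if there is no such $m$. Convex sets have Leray number $0$, and always $\lambda(B)\le\dim\operatorname{span}B$.

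The *relative dimension* $\operatorname{rd}B$ is the supremum of the covering dimensions of the compact subsets of $B$, with $\operatorname{rd}\emptyset=-1$.

**Definition 1.1** Let $\Phi:A\to2^A$. We call $\Phi$ *polytope-open* if $\{x\in A\mid C\subseteq\Phi(x)\}$ is open in $A$ for every polytope $C\subseteq A$. We call $\Phi$ *tame on* $W\subseteq A$ if

(T1) $\operatorname{rd}\{x\in W\mid\widetilde H_q(\Phi(x))\ne0\}\le q$ for every $q\ge0$;

(T2) every nonempty compact $Z\subseteq W$ has a nonempty relatively open subset $O$ such that $\operatorname{rd}O<\infty$ or $\sup_{x\in O}\lambda(\Phi(x))<\infty$.

A convex-valued map is tame on every set, and it is polytope-open exactly when its fibres $\Phi^{-1}(y)$ are open. Every map with open graph is polytope-open.

**Remark 1.1** By Baire's theorem, (T2) holds if $W$ is covered by countably many closed sets, each of which has finite relative dimension or carries a bound for $\lambda(\Phi(\cdot))$. In particular, (T2) holds in each of the following cases.

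(i) $X$ is finite-dimensional.

(ii) $\lambda(\Phi(x))\le\ell(x)$ for a real-valued lower semicontinuous function $\ell$.

(iii) The same inequality holds with a real-valued $\ell$ of the first Baire class. Indeed, if $\ell$ is the pointwise limit of continuous functions $\ell_k$, then (ii) applies to $\sup_k\ell_k$.

(iv) $\Phi$ has open fibres and each of its values is finite-dimensional. Indeed, (ii) applies to $\dim\operatorname{span}\Phi(x)$.

For finite unions of convex sets the homology is combinatorial. The *nerve* of a family $(B_j)$ is the simplicial complex formed by the finite index sets $\sigma$ with $\bigcap_{j\in\sigma}B_j\neq\emptyset$.

**Lemma 1.1** *Let $B=B_1\cup\dots\cup B_m$, where each $B_j$ is convex and $B_j\cap C$ is open in $C$ for every polytope $C\subseteq B$. Then $B$ has the homology of the nerve of $(B_j)$, and $\lambda(B)\le m$.*

*Proof* Consider the families $(C_j)$ that have the same nerve as $(B_j)$, where each $C_j\subseteq B_j$ is a polytope or is empty. One is obtained by choosing a point in every nonempty intersection, and they are directed by termwise inclusion. Every polyhedron in $B$ lies in some $\bigcup_jC_j$: subdivide it until each simplex lies in some $B_j$, and adjoin that simplex to the generators of $C_j$.

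The nerve theorem [2] identifies the homology of $\bigcup_jC_j$ with that of the nerve, compatibly with these inclusions. This proves the first claim. The second follows by applying the first to $B\cap V$. □

Our tool is the following fixed-point theorem, which is proved in Sect. 2.

**Theorem 1.1** *Let $\Phi:A\to2^A$ be polytope-open and let $D\subseteq A$ be compact. Assume that*

*(a) on $D$, the map $\Phi$ is tame and has nonempty values;*

*(b) every polyhedron $N\subseteq A$ lies in a compact acyclic set $L\subseteq A$ such that, on $L\setminus D$, the map $x\mapsto\Phi(x)\cap L$ is tame and has nonempty values.*

*Then $\Phi$ has a fixed point.*

The space $X$ need not be locally convex or metrizable, and $L$ need not be a neighbourhood retract.

## 2 The main result

**Theorem 2.1** *For problem $(\mathrm{IP}_{r\alpha})$, let $H$ be a multifunction of the same type as $F$, let $Q:A\to2^A$, and let $D\subseteq A$ be compact. Put*
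$$\Phi(x)=\begin{cases}Q(x)\cap P_H(x)&\text{if }x\in E,\\ Q(x)&\text{if }x\in A\setminus E.\end{cases}$$
*Assume that*

*(i) $P_F(x)\subseteq P_H(x)$ and $x\notin P_H(x)$ for all $x\in E$;*

*(ii) $\Phi$ is tame on $D$;*

*(iii) for every polytope $C\subseteq A$, the set $\{x\in E\mid C\not\subseteq P_H(x)\}$ is closed in $E$;*

*(iv) $E$ is closed in $A$, the map $Q$ is polytope-open with nonempty values, and $S_2(x)\subseteq Q(x)\subseteq S_1(x)$ for all $x\in A$;*

*(v) every polyhedron $N\subseteq A$ lies in a compact acyclic set $L\subseteq A$ such that, on $L\setminus D$, the map $x\mapsto\Phi(x)\cap L$ is tame and has nonempty values.*

*Then $(\mathrm{IP}_{r\alpha})$ has a solution in $D$.*

*Proof* For a polytope $C\subseteq A$, the set
$$\{x\mid C\subseteq\Phi(x)\}=\{x\mid C\subseteq Q(x)\}\setminus\{x\in E\mid C\not\subseteq P_H(x)\}$$
is open by (iii) and (iv). If $x\in\Phi(x)$, then $x\in Q(x)\subseteq S_1(x)$. Hence $x\in E$ and $x\in P_H(x)$, against (i). So $\Phi$ has no fixed point.

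By (ii), (v) and Theorem 1.1, there is $\bar x\in D$ with $\Phi(\bar x)=\emptyset$. Since $Q(\bar x)\neq\emptyset$, we have $\bar x\in E$. Finally, $S_2(\bar x)\cap P_F(\bar x)\subseteq\Phi(\bar x)=\emptyset$. □

It remains to prove Theorem 1.1. We attach to $\Phi$ a cohomology class, show that tameness makes it vanish, and show that it cannot vanish unless $\Phi$ has a fixed point.

We use the following standard facts, see [10, Chaps. II and III] and [18]. Here $W$ is a locally compact Hausdorff space and $\mathcal C$ is a bounded complex of sheaves of $\Bbbk$-vector spaces. We write $\mathbb H_c^*$ for hypercohomology with compact supports, and $\Bbbk_S$ for the constant sheaf on a locally closed set $S$, extended by zero.

(S1) For $U$ open in $W$, the sequence $\mathbb H^n_c(U;\mathcal C)\to\mathbb H^n_c(W;\mathcal C)\to\mathbb H^n_c(W\setminus U;\mathcal C)$ is exact.

(S2) $\mathbb H^n_c$ commutes with directed unions of open sets, and with direct limits of complexes concentrated in a fixed finite range of degrees.

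(S3) There is a natural spectral sequence $H^p_c(W;\mathcal H^s(\mathcal C))\Rightarrow\mathbb H_c^{p+s}(W;\mathcal C)$, where $\mathcal H^s(\mathcal C)$ are the cohomology sheaves.

(S4) $H_c^*(W;\Bbbk_S)=H_c^*(S;\Bbbk)$. For a compact pair $(Z,Z')$ one has $H^*_c(Z\setminus Z';\Bbbk)=\check H^*(Z,Z')$, and these groups vanish above the covering dimension of $Z$.

The first lemma is a version of a vanishing theorem of Sklyarenko [18]. We include its proof.

**Lemma 2.1** *Let $\mathcal F$ be a sheaf of $\Bbbk$-vector spaces on $W$ whose stalks vanish outside a set $B$ with $\operatorname{rd}B\le q$. Then $H_c^{q+1}(W;\mathcal F)=0$.*

*Proof* By (S2) we may assume that $\mathcal F$ is generated by finitely many local sections. The hypothesis passes to subsheaves and quotients. By induction and the long exact sequence, we may therefore assume that $\mathcal F$ is generated by one section.

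The support $S$ of this section is locally closed and lies in $B$. As $\Bbbk$ is a field, $\mathcal F\cong\Bbbk_S$. By (S2) and (S4), $H^{q+1}_c(S;\Bbbk)$ is the direct limit of the groups $\check H^{q+1}(\overline O,\overline O\setminus O)$, where $O$ is open and relatively compact in $S$. These groups vanish because $\dim\overline O\le q$. □

Fix a polytope-open map $\Phi:A\to2^A$. For $L\subseteq A$, let $\mathcal K_L$ be the set of finite geometric simplicial complexes $K$ with $|K|\subseteq L$. Simplices are taken to be closed. Write $K\le K'$ if a subcomplex of $K'$ subdivides $K$. This makes $\mathcal K_L$ a directed set.

For $K\in\mathcal K_A$, $x\in A$ and $\tau\in K$, put
$$K_x=\{\tau\in K\mid\tau\subseteq\Phi(x)\},\qquad U_\tau=\{x\in A\mid\tau\subseteq\Phi(x)\}.$$
The sets $U_\tau$ are open. Hence the augmented chain complexes of the $K_x$ are the stalks of a complex of sheaves $\mathcal C_K$ on $A$, which is a subcomplex of the constant augmented chain complex of $K$. We place $q$-chains in degree $-q$, so that
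$$\mathcal C_K^{-q}=\bigoplus_{\dim\tau=q}\Bbbk_{U_\tau}\quad(q\ge0),\qquad\mathcal C_K^{1}=\Bbbk_A .$$

Subdivision of chains makes $(\mathcal C_K)$ a direct system. Let $\mathcal C_L$ be its limit over $\mathcal K_L$, and let $\mathcal H_q^L$ be the cohomology sheaf of $\mathcal C_L$ in degree $-q$. The sets $|K_x|$ with $K\in\mathcal K_L$ are exactly the polyhedra in $\Phi(x)\cap L$. Therefore
$$(\mathcal H_q^L)_x=\widetilde H_q(\Phi(x)\cap L).\tag{1}$$

For a locally compact $W\subseteq A$, define
$$h_L(W)=\varinjlim_{K\in\mathcal K_L}\mathbb H^1_c(W;\mathcal C_K).$$
By (S2), $h_L$ commutes with directed unions of open sets. By (S1), for $U$ open in $W$ there is an exact sequence
$$h_L(U)\to h_L(W)\to h_L(W\setminus U).\tag{2}$$

The last term $\mathcal C_K^1$ is a subcomplex of $\mathcal C_K$. For compact $Z\subseteq A$, its inclusion sends $1\in H^0(Z;\Bbbk)$ to a class
$$\xi_K(Z)\in\mathbb H^1(Z;\mathcal C_K).$$
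These classes are compatible with the direct system and with restriction to compact subsets. They define a class $\xi_L(Z)\in h_L(Z)$.

**Lemma 2.2** *Let $W\subseteq A$ be locally compact. Assume that $\operatorname{rd}W<\infty$ or that $\lambda(\Phi(x)\cap L)$ is bounded on $W$. If $H_c^{q+1}(W;\mathcal H_q^L)=0$ for all $q\ge-1$, then $h_L(W)=0$.*

*Proof* Let $m\ge0$ bound the dimension or the Leray numbers, and let $V$ run through the finite-dimensional subspaces of $X$. The complexes $\mathcal C_K$ with $K\in\mathcal K_{L\cap V}$ are concentrated in the degrees from $-\dim V$ to $1$. So (S2) gives
$$h_L(W)=\varinjlim_V\mathbb H_c^1(W;\mathcal C_{L\cap V}).$$
By (S3), each group on the right has a finite filtration, natural in $V$, whose factors are subquotients of
$$H_c^{q+1}(W;\mathcal H_q^{L\cap V}),\qquad q\ge-1.$$
For $q\ge m$ these groups vanish for every $V$. This follows from Lemma 2.1 if $\operatorname{rd}W\le m$, and from (1) if the Leray numbers are at most $m$.

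Thus only the factors with $-1\le q<m$ occur, independently of $V$. Direct limits are exact, and $\varinjlim_V\mathcal H_q^{L\cap V}=\mathcal H_q^L$. Hence $h_L(W)$ has a finite filtration whose factors are subquotients of $H_c^{q+1}(W;\mathcal H_q^L)$, $-1\le q<m$. All of these are zero. □

**Lemma 2.3** *If $x\mapsto\Phi(x)\cap L$ is tame and has nonempty values on a locally compact set $W\subseteq A$, then $h_L(W)=0$.*

*Proof* Call $S\subseteq W$ *null* if $h_L(S')=0$ for every locally compact $S'\subseteq S$.

For every locally compact $S'\subseteq W$ we have $H_c^{q+1}(S';\mathcal H^L_q)=0$ for all $q\ge-1$. For $q=-1$ this holds because the values are nonempty. For $q\ge0$ it follows from (T1), (1) and Lemma 2.1. So, by Lemma 2.2, a subset of $W$ is null whenever it has finite relative dimension or the Leray numbers are bounded on it.

By (2), the union of two null sets is null if one of them is open in the union. A directed union of open null sets is also null. Hence $W$ has a largest open null subset $U$.

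Suppose that $R=W\setminus U$ is nonempty. Choose a nonempty set $O_1$, open in $R$, whose closure $Z$ in $R$ is compact. By (T2), $Z$ has a nonempty relatively open null subset $O_2$. Since $O_1$ is dense in $Z$, the set $O=O_1\cap O_2$ is nonempty. It is null and open in $R$. Then $U\cup O$ is null and open in $W$, which contradicts the maximality of $U$. Thus $W$ is null. □

**Lemma 2.4** *If $L\subseteq A$ is compact and acyclic and $\xi_L(L)=0$, then $\Phi$ has a fixed point in $L$.*

*Proof* Choose $K\in\mathcal K_L$ with $\xi_K(L)=0$. Let $\mathcal D$ be the complex of sheaves on $L$ whose stalk at $x$ is the augmented chain complex of $\{\tau\in K\mid x\notin\tau\}$. Thus
$$\mathcal D^{-q}=\bigoplus_{\dim\tau=q}\Bbbk_{L\setminus\tau}\quad(q\ge0),\qquad\mathcal D^1=\Bbbk_L .$$
Both $L$ and $\tau$ are acyclic, so $H^*(L;\Bbbk_{L\setminus\tau})=\check H^*(L,\tau)=0$. The bounded complex $\mathcal D/\mathcal D^1$ therefore has zero hypercohomology. Hence the inclusion of the last term induces an isomorphism
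$$H^0(L;\Bbbk)\longrightarrow\mathbb H^1(L;\mathcal D).\tag{3}$$

Suppose that $\Phi$ has no fixed point in $L$. Then $U_\tau\cap\tau=\emptyset$ for all $\tau\in K$, so the restriction of $\mathcal C_K$ to $L$ is a subcomplex of $\mathcal D$. Consequently, (3) sends $1$ to the image of $\xi_K(L)$, which is $0$. This is a contradiction. □

*Proof of Theorem 1.1* By (a) and Lemma 2.3, $h_A(D)=0$. Hence $\xi_K(D)=0$ for some $K\in\mathcal K_A$. Let $L$ be given by (b) for $N=|K|$. Then $K\in\mathcal K_L$, so $\xi_L(L)$ restricts to zero in $h_L(L\cap D)$. By (2) it comes from $h_L(L\setminus D)$, and this group is zero by (b) and Lemma 2.3. Now apply Lemma 2.4. □

**Remark 2.1**

(i) If $A$ is compact and acyclic, then (v) holds with $D=L=A$. This covers every compact star-shaped domain.

(ii) Theorem 2.1 contains Theorem 2.1 of [7]. Under the assumptions of that theorem, take $Q(x)=\operatorname{co}S_2(x)$. A polytope in $Q(x)$ lies in the convex hull of finitely many points of $S_2(x)$, so $Q$ is polytope-open. The map $P_H$ has convex values and open fibres, which gives (iii). The set $E$ is closed because $S_1$ is closed.

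For a polyhedron $N$, take the compact convex set $L$ that [7] associates with the vertices of $N$. The coercivity condition there gives $\Phi(x)\cap L\ne\emptyset$ on $L\setminus D$. Both tameness conditions hold by convexity.

(iii) In [7] the constraint sets may leave $A$, but the argument concerns only test points in $A$. Its conclusion must be read with $S_2(x)\cap A$ in place of $S_2(x)$, and we have intersected the constraint sets with $A$ accordingly. Otherwise $A=\{0\}$, $S_1=S_2\equiv[0,1]$, $F=H=\{-y\}$, $G\equiv\mathbb R_+$ would be a counterexample.

In the following examples we consider (ME) and take $H=F$, $Q\equiv A$ and $D=A$.

**Example 2.1** (Violating sets disconnected at almost every state) Let $A$ be the closed unit disc in $\mathbb R^2$, and let $J$ be the rotation by a right angle. Put
$$P_0(x)=\{y\mid |y|<1,\ \min(\langle x,y-x\rangle,\langle x+Jx,y-x\rangle)<0\}.$$
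This map has open graph. For $x\ne0$, the set $P_0(x)$ is star-shaped about $0$. Choose compact sets $Z_1,Z_2,\ldots\subseteq A$, consisting of points with two irrational coordinates, whose union has full measure in $A$. Define
$$P(x)=P_0(x)\setminus\bigcup_{k:\,x\in Z_k}\{y\mid|y|=1-2^{-k}\}.$$
A polytope in the open disc meets only finitely many of these circles, so $P$ is polytope-open. Homology in nonnegative degrees occurs only on $\bigcup_kZ_k$, which has relative dimension $0$. Thus Theorem 2.1 applies, although $P(x)$ is disconnected for almost every $x$. The solution is $0$.

For $0<|x|<1$, choose $v$ with $\langle x,v\rangle<0<\langle x+Jx,v\rangle$. Then $x\pm\varepsilon v\in P(x)$ for small $\varepsilon>0$, so $x\in\operatorname{co}P(x)$. Hence no choice of $H$ satisfies the assumptions of [7].

**Example 2.2** (Unbounded Leray numbers) Let $A$ be the product of the disc and $[-1,1]^{\mathbb N}$, with the product topology. For $u\ne0$ in the disc, let $n=n(u)$ be the number of integers $i\ge1$ with $i|u|<1$. Put $P(0,v)=\emptyset$ and
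$$P(u,v)=P_0(u)\times\{w\in[-1,1]^{\mathbb N}\mid(w_1,\dots,w_n)\ne0\ \text{ or }\ w_{n+1}>0\}.$$
The graph is open, because $n(\cdot)$ is lower semicontinuous and the second factor increases with $n$. For $u\ne0$ the value is star-shaped about $(0,e_{n+1})$, and it is a union of $4n+2$ relatively open convex sets. By Lemma 1.1 and Remark 1.1, Theorem 2.1 applies.

For $n\ge1$, the section of $P(u,v)$ by $\mathbb R^2\times\operatorname{span}(e_1,\dots,e_n)$ has the homology of the sphere $S^{n-1}$. So the Leray numbers are unbounded near every solution.

The next result shows that three features of Theorem 2.1 cannot be improved.

**Proposition 2.1** *In each of the following cases there is a map $P:A\to2^A$ with nonempty values and with $x\notin P(x)$ for all $x$, having the stated properties. In particular, (ME) has no solution.*

*(a) Let $q\ge0$ and let $A$ be any compact convex set of dimension at least $q+1$. The map $P$ is polytope-open and has bounded Leray numbers. Its values have zero reduced homology, except in degree $q$ on a set of relative dimension $q+1$.*

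*(b) Let $A$ be any infinite-dimensional compact convex set. The map $P$ is polytope-open, and every value is star-shaped and has finite Leray number. If $A$ is metrizable, these numbers have a finite majorant of the second Baire class.*

*(c) Let $A$ be a triangle. The map $P$ has open fibres, and all its values have zero reduced homology.*

*Proof* In (a) and (b) we take $P(x)=\Sigma\setminus\{x\}$ for a suitable convex set $\Sigma\subseteq A$. Such a map is polytope-open, and $P(x)=\Sigma$ for $x\notin\Sigma$.

(a) Let $\Sigma$ be a $(q+1)$-simplex. For $x$ in its relative boundary, $P(x)$ is star-shaped about the barycentre. For $x$ in its relative interior, $P(x)$ has the homology of $S^q$. All values lie in one finite-dimensional subspace.

(b) Let $\Sigma=\operatorname{co}\{a_1,a_2,\dots\}$, where the $a_j\in A$ are affinely independent. For $x\in\Sigma$, denote the barycentric coordinates by $x_j$, and let $\ell(x)$ be the number of positive ones. Put $\ell=0$ outside $\Sigma$.

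For $x\in\Sigma$, the set $P(x)$ is star-shaped about any $a_k$ with $x_k=0$, and
$$P(x)=\bigcup_{j:\,x_j>0}\{y\in\Sigma\mid y_j<x_j\}.$$
By Lemma 1.1, $\lambda(P(x))\le\ell(x)$ on $A$.

Let $\Sigma_n=\operatorname{co}\{a_1,\dots,a_n\}$. Then $\ell$ is the pointwise limit of the functions $\ell\cdot1_{\Sigma_n}$. Each of these is a linear combination of indicator functions of closed faces of $\Sigma_n$, and so is of the first Baire class when $A$ is metrizable.

(c) Choose a function $\theta:A\to\partial A$ that is the identity on $\partial A$ and is injective on the interior. Put $P(x)=\partial A\setminus\{\theta(x)\}$. Every value is an increasing union of polygonal arcs. Every fibre is empty or has at most two points in its complement, and so is open. □

## 3 Applications

### 3.1 Equilibrium problems

In (QEP) the violating set is a union over the criteria $j\in T(x)$. It is usually nonconvex even when every criterion is convex. We make the following assumptions.

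- $A$ is compact and convex, and $E$ is closed.
- $S_2$ has nonempty values and open fibres, and $\operatorname{co}S_2(x)\subseteq S_1(x)$.
- Each $T(x)$ is finite, and each set $\{x\mid j\in T(x)\}$ is open.
- $f_j(\cdot,y)$ is upper semicontinuous, $f_j(x,\cdot)$ is quasiconvex and upper semicontinuous on polytopes, and $f_j(x,x)\ge0$.

Let $\mathcal N(x)$ be the nerve of the sets $\{y\in\operatorname{co}S_2(x)\mid f_j(x,y)<0\}$, $j\in T(x)$. It records which criteria can be violated by a common test point. The number of criteria need not be bounded.

**Corollary 3.1** *Under these assumptions, (QEP) has a solution provided that*
$$\operatorname{rd}\{x\in E\mid\widetilde H_q(\mathcal N(x))\ne0\}\le q\qquad\text{for all }q\ge0.$$

*Proof* Take $H=F$, $Q=\operatorname{co}S_2$ and $D=A$. A polytope $C\subseteq P_F(x)$ can be triangulated so that each simplex lies in a set $\{f_j(x,\cdot)<0\}$ with $j\in T(x)$. The corresponding inequalities at the vertices, and the relations $j\in T(x)$, persist near $x$. By quasiconvexity, so does the inclusion of $C$. This gives (iii).

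By Lemma 1.1, (T1) holds and $\lambda(\Phi(x))\le|T(x)|$. The function $|T(\cdot)|$ is lower semicontinuous, so (T2) holds as well. Apply Theorem 2.1. □

With a fixed finite list of criteria, holes may even occur on open sets of states. Let $S_1=S_2\equiv A$ and $T\equiv\{1,\dots,m\}$. For a simplicial complex $K$, put $A_K=\{x\in A\mid\mathcal N(x)=K\}$.

Each simplex of $\mathcal N(x)$ persists near $x$. Hence the set $A^{(s)}$ of states whose nerve has at most $s$ simplices is closed. Moreover, $A^{(s)}\setminus A^{(s-1)}$ is a finite disjoint union of relatively open sets $A_K$. In particular, each $A_K$ is locally compact.

**Corollary 3.2** *In this setting, (QEP) has a solution provided that $H_c^{q+1}(A_K;\Bbbk)=0$ whenever $q\ge0$ and $\widetilde H_q(K)\ne0$.*

*Proof* Suppose there is no solution. Then $\Phi=P_F$ has nonempty values. As above, it is polytope-open and has Leray numbers at most $m$.

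The polytopes chosen in the proof of Lemma 1.1 at a point $x\in A_K$ also serve at all nearby points of $A_K$. Hence the isomorphisms of that lemma identify the restriction of $\mathcal H_q^A$ to $A_K$ with the constant sheaf $\widetilde H_q(K)$. Lemma 2.2 gives $h_A(A_K)=0$ for every $K$.

Applying (2) along the sets $A^{(s)}$, we obtain $h_A(A)=0$. By Lemma 2.4, $\Phi$ has a fixed point, contrary to $f_j(x,x)\ge0$. □

For instance, no restriction is placed on $K$ when $A_K$ is compact and convex, or is the difference of two nested nonempty compact convex sets.

### 3.2 Minimax inequalities

In finite dimensions, the shape of the sublevel sets has to be checked only at states in a countable union of hyperplanes.

**Corollary 3.3** *Let $A\subseteq\mathbb R^n$ be compact and acyclic. Let $f:A\times A\to\mathbb R$ be upper semicontinuous, with $f(x,x)\ge0$ for all $x$. Assume that*
$$\widetilde H_q(\{y\in A\mid f(x,y)<0\})=0$$
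*whenever $q\ge0$ and $x\in A$ has at least $q+1$ rational coordinates. Then there is $\bar x\in A$ with $f(\bar x,y)\ge0$ for all $y\in A$.*

*Proof* The violating map has open graph. For $0\le q\le n$, the set of points of $\mathbb R^n$ with at most $q$ rational coordinates has dimension $q$, see [4, Chap. 1]. Hence (T1) holds, and (T2) is automatic. Apply Theorem 2.1 with $D=A$. □

### 3.3 Nash equilibria

Consider finitely many players with nonempty compact convex finite-dimensional strategy sets $A_i$ and continuous payoffs $u_i$ on $A=\prod_iA_i$. The set of better replies of player $i$ is
$$P_i(x)=\{y_i\in A_i\mid u_i(y_i,x_{-i})>u_i(x)\}.$$
Put
$$w_i(x)=\inf\{s\ge0\mid\widetilde H_{s-1}(P_i(x))\ne0\},\qquad w(x)=\sum_iw_i(x).$$
Thus $w_i(x)$ is $0$ if player $i$ uses a best reply, $1$ if $P_i(x)$ is disconnected, and $\infty$ if $P_i(x)$ has the homology of a point.

**Corollary 3.4** *If $\operatorname{rd}\{x\in A\mid1\le w(x)\le s\}<s$ for every integer $s\ge1$, then the game has a Nash equilibrium in pure strategies.*

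*Proof* Let $P(x)=\{y\in A\mid y_i\in P_i(x)\text{ for some }i\}$. This map has open graph and no fixed point, and its empty values mark the equilibria.

The pair $(A,P(x))$ is the product of the pairs $(A_i,P_i(x))$. Each $P_i(x)$ is open in $A_i$, and $H_s(A_i,P_i(x))\cong\widetilde H_{s-1}(P_i(x))$. The relative Künneth formula gives
$$\widetilde H_q(P(x))\cong\bigoplus_{\sum_i s_i=q+1}\ \bigotimes_i\widetilde H_{s_i-1}(P_i(x)).$$
For $q\ge0$, this group can be nonzero only if $1\le w(x)\le q+1$. Hence (T1) holds, and Theorem 2.1 applies to (ME). □

In particular, such a game has an equilibrium if the nonequilibrium profiles at which no player's set of better replies has the homology of a point form a totally disconnected set.
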